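\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Assump}[Th]{Assumption}

\newcommand{\hJ}{\widehat J}
\newcommand{\hF}{\widehat F}
\newcommand{\hW}{\widehat W}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Undecidability for stochastic shortest path]{On the Undecidability of Convergence of Optimistic Policy Iteration for the Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimistic policy iteration for finite stochastic shortest path problems with only proper policies, when each iteration updates one state drawn from a fixed distribution and the stepsize is $1/t$. For Monte Carlo evaluation, and for $TD(\lambda)$ with any rational $\lambda>0$, we prove that no algorithm can decide from the problem data whether the iterates converge almost surely to the optimal cost. The question is $\Pi^0_2$-complete, even with the number of states and the sampling distribution fixed.
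\end{abstract}

\maketitle

\section{Introduction}

We work with a Markov decision process on the states $S=\{1,\dots,n\}$, together with a terminal state at which no cost is paid. Each state $i$ has a finite ordered list $U(i)$ of actions. An action $u\in U(i)$ costs $g(i,u)$, leads to $j\in S$ with probability $p_{i,j}(u)$, and terminates with the remaining probability. Costs are not discounted. A policy $\mu$ selects one action at each state, and it is proper if it terminates almost surely from every state. By a \emph{problem} we mean such a process satisfying the following assumption.

\begin{Assump}\label{assumption}
The costs and transition probabilities are rational, and all policies are proper.
\end{Assump}

Write $g_\mu$ and $P_\mu$ for the cost vector and transition matrix of $\mu$, $J^\mu$ for its cost-to-go vector, and $J^*$ for the optimal cost-to-go vector. The dynamic programming operators are
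$$
T_\mu J=g_\mu+P_\mu J,\qquad TJ=\min_\mu T_\mu J .
$$
We call $g(i,u)+\sum_jp_{i,j}(u)J(j)$ the \emph{lookahead} of $u$. A policy is greedy at $J$ if it minimizes the lookahead at every state. By \cite[Proposition 2.2]{BT}, there are a positive vector $\xi$ and $\beta<1$ with $P_\mu\xi\le\beta\xi$ for all $\mu$. We write $\|\cdot\|$ for the maximum norm, $\|J\|_\xi=\max_i|J(i)|/\xi(i)$, and $\dist_\xi$ for the corresponding distance. A \emph{box} is a product of compact intervals.

The expected $TD(\lambda)$ target under $\mu$ is
$$
F^\mu_\lambda J=(I-\lambda P_\mu)^{-1}\bigl(g_\mu+(1-\lambda)P_\mu J\bigr),\qquad 0\le\lambda\le1 .
$$
The case $\lambda=1$ is Monte Carlo evaluation. The following properties are read off from this formula.

\begin{Prop}\label{propF}
Let $\mu$ be a policy and $F=F^\mu_\lambda J$.
\begin{enumerate}
\item[(a)] With $W=(1-\lambda)J+\lambda F$, we have $F=g_\mu+P_\mu W$.
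\item[(b)] $F^\mu_\lambda$ is monotone, fixes $J^\mu$, and is a $\beta$-contraction in $\|\cdot\|_\xi$.
\item[(c)] If $g_\mu\ge0$ and $T_\mu\bar J\le\bar J$, then $F^\mu_\lambda$ maps the box $[0,\bar J]$ into itself.
\end{enumerate}
\end{Prop}

Optimistic policy iteration moves the current vector a small step toward a sampled target and then recomputes the greedy policy. When all states are updated together, it converges for every $\lambda$. Tsitsiklis \cite{Ts} proved this for discounted problems, and Chen \cite{Ch18} proved it for stochastic shortest path problems with only proper policies. The Monte Carlo version also converges if one uniformly chosen state is updated at a time, or if the stepsizes compensate for nonuniform sampling \cite{Ts,Liu}. For action values, convergence is known for discount factors below $1/2$ \cite{DF} and for updates that are uniform within each state \cite{OV1}, while counterexamples appear in \cite[Example 5.12]{BT} and \cite{OV2}.

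Tsitsiklis left open the case of a fixed nonuniform sampling distribution with a common stepsize. The closest work to ours is \cite{Ch26}, where Chen gives a computer-certified three-state example on which the Monte Carlo version fails with harmonic stepsizes. So this algorithm converges on some problems and fails on others, and the concluding section of \cite{Ch26} asks for a criterion that tells the two apart. In the following sections, we show that no effective criterion exists, either for Monte Carlo evaluation or for any positive rational $\lambda$.

Several ingredients are borrowed. Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis \cite{BBKPT} used mortality of counter machines to prove that stability of general piecewise affine maps is undecidable. Simulating machines by piecewise constant vector fields goes back to \cite{AMP}, and the two-phase clock of Section~\ref{secmachine} is in the style of Branicky \cite{Br}. These results concern noiseless dynamics that can be chosen freely. Here we can choose only a decision process. Every policy then contributes a contraction, all switching must be greedy, and sampling noise is always present. Our contribution is to carry out an unbounded computation under these restrictions.

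\section{$TD(\lambda)$-based optimistic asynchronous policy iteration}

Fix $\lambda\in[0,1]$ and a positive probability vector $q$ on $S$. The algorithm starts at an integer time $N\ge1$ from a vector $J_N$. At time $t\ge N$, let $\mu_t$ be greedy at $J_t$, with ties going to the action listed first. Draw a state $I_t$ from $q$, independently of the past, and simulate a trajectory $i_0=I_t,i_1,\dots$ under $\mu_t$. Set
\begin{equation}\label{updaterule}
J_{t+1}(I_t)=J_t(I_t)+\frac1t\sum_{k\ge0}\lambda^k\bigl(g(i_k,\mu_t(i_k))+J_t(i_{k+1})-J_t(i_k)\bigr),
\end{equation}
and leave the other components unchanged. Values and costs are zero after termination.

We call a problem \emph{convergent} if $J_t\to J^*$ almost surely for every $N$ and every rational $J_N$. For $\lambda=0$, every problem is convergent \cite[Proposition 4.4]{BT}. Recall that $\Pi^0_2$ is the class of conditions of the form ``for all $x$ there is $y$ such that a decidable relation holds''. Our main result is the following.

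\begin{Th}\label{main}
For every rational $\lambda\in(0,1]$, there are an integer $n$ and a positive rational probability vector $q$ such that the set of convergent problems with $n$ states is $\Pi^0_2$-complete. In particular, it is undecidable, and neither it nor its complement is recursively enumerable.
\end{Th}

Thus no system of finitely checkable certificates covers all convergent problems, and none covers all failures. The number of actions is not bounded in the theorem, $q$ is far from uniform, and the proof uses the stepsize $1/t$. Hardness comes from the next theorem. A counter machine is \emph{mortal} if it halts from every configuration.

\begin{Th}\label{main2}
Fix a rational $\lambda\in(0,1]$ and an integer $k$. There are $n$, $q$, and an algorithm that turns each machine $M$ with $k$ counters into a problem with $n$ states, such that the following hold.
\begin{enumerate}
\item[(a)] If $M$ is mortal, then $J_t\to J^*$ almost surely for every $N$ and every $J_N\in\mathbb R^n$.
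\item[(b)] If $M$ is not mortal, there is a rational initial vector from which the probability that $J_t$ has no limit tends to one as $N\to\infty$.
\end{enumerate}
\end{Th}

We specify $q$ by weights $d_i>0$. Thus $q_i=d_i/|d|$, where $|d|=\sum_id_i\ge9$, and we put $D=\operatorname{diag}(d_i)$. Let $\tau_t=|d|^{-1}\sum_{1\le j<t}1/j$. For $\tau\in[\tau_t,\tau_{t+1})$, write $J=J_t$, $F=F_\lambda^{\mu_t}J_t$ and $W=(1-\lambda)J+\lambda F$. Lemma~\ref{lmnoise} provides a continuous path $X$ such that, for large $\tau$,
\begin{equation}\label{path}
X'=D(F-J),\qquad \|X-J\|\le e^{-3\tau}.
\end{equation}

The construction has two parts. The first is an oscillator, in which a slowly decaying component is repeatedly recharged through a chain of amplifying stages. The second stores a configuration of $M$ in multiples of a unit of order $e^{-\tau}$. This unit tends to zero, so arbitrarily large counters fit in a bounded region, but it stays far above the noise in \eqref{path}. The oscillator drives the computation, and halting permanently disables one stage of the oscillator.

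\section{Counter machines as switching systems}\label{secmachine}

A machine with $k$ counters and $K$ control states has configurations in $\{1,\dots,K\}\times\mathbb N^k$. The \emph{pattern} $\chi=(\chi_0,Z)$ of a configuration consists of its control state $\chi_0$ and the set $Z$ of counters equal to zero. Each pattern is either halting or prescribes an integer vector $V_\chi$, with $\|V_\chi\|\le K$, which is added to obtain the next configuration. We use the following result, in which undecidability is due to \cite{BBKPT}.

\begin{Prop}[Kurtz and Simon \cite{KS}]\label{propmortal}
For a suitable fixed $k$, the set of mortal machines with $k$ counters is $\Pi_2^0$-complete.
\end{Prop}

We may assume that some pattern is nonhalting. For $y=(y_0,\dots,y_k)\in\mathbb R^{k+1}$, let $\psi_\chi(y)$ be the minimum of the numbers
$$
\tfrac12-|y_0-\chi_0|,\qquad \tfrac12-|y_j|\quad(j\in Z),\qquad y_j-\tfrac12\quad(j\ge1,\ j\notin Z).
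$$
At most one $\psi_\chi(y)$ is positive. With $\chi$ ranging over nonhalting patterns, put
$$
\psi=\max_\chi\psi_\chi,\qquad V=\sum_\chi V_\chi\min\{1,6\psi_\chi^+\},
$$
where $c^+=\max\{c,0\}$. Consider the following system in $Y=(\alpha_1,\alpha_2,y,\bar y,\phi)$:
\begin{equation}\label{machine}
\begin{aligned}
\alpha_1'&=-\sgn\alpha_2,&\qquad \bar y_j'&=\mathbf 1[\alpha_2>1]\,\sgn(y_j+V_j(y)-\bar y_j),\\
\alpha_2'&=\sgn\alpha_1,& y_j'&=\mathbf 1[\alpha_2<-1]\,\sgn(\bar y_j-y_j),\\
\phi'&=\mathbf 1[E>0],&&
\end{aligned}
\end{equation}
where
$$
E=\max\bigl\{5K-|\alpha_1|-|\alpha_2|,\ \|y-\bar y\|-2K,\ \min\{\alpha_2-1,\tfrac14-\psi(y)\}\bigr\}.
$$
The pair $\alpha$ is a clock, and $\phi$ records halting or malfunction.

Write $\sgn c=\mathbf 1[c>0]-\mathbf 1[-c>0]$ and express conjunctions by minima. Each right-hand side becomes a signed sum of indicators $\mathbf 1[L(Y)>0]$, and we call these functions $L$ the \emph{tests}. Let $\delta(\theta)=\delta_0(1+\theta)^{-2}$. A \emph{$\delta_0$-solution} is an absolutely continuous path $Y(\theta)$, starting at $\theta=0$, that satisfies \eqref{machine} with each indicator replaced by a function that
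\begin{itemize}
\item takes values in $[0,4]$,
\item equals $1$ when $L(Y)>\delta(\theta)$, and equals $0$ when $L(Y)<-\delta(\theta)$.
\end{itemize}

\begin{Lemma}\label{lmmachine}
\begin{enumerate}
\item[(a)] If $M$ is mortal, then $\phi\to\infty$ along every $\delta_0$-solution on $[0,\infty)$, for every $\delta_0$.
\item[(b)] Otherwise, there are $\delta_0>0$ and an integer vector $Y^0$ with $\phi^0=0$ such that $\phi$ is constant along every $\delta_0$-solution starting within $\delta_0$ of $Y^0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We first follow one revolution of the clock. Suppose that at time $\theta$ we have $\alpha_2=0$, $\alpha_1\ge4K$ and $\|y-\bar y\|\le3K$, and that $\delta=\delta(\theta)$ is small. At distance more than $\delta$ from the axes, the clock moves counterclockwise and preserves its radius $|\alpha_1|+|\alpha_2|$. It crosses the strip around an axis in time at most $2\delta$, since the crossing coordinate has speed one. It therefore returns to the positive $\alpha_1$-axis, with its radius changed by $O(\delta)$. On the way it spends time at least $5K$ in $\{\alpha_2>1+\delta\}$, and then at least $5K$ in $\{\alpha_2<-1-\delta\}$.

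While $\alpha_2\ge0$, the vector $y$ is frozen. A component of $\bar y$ farther than $\delta$ from its goal in $y+V(y)$ never moves away from it, and approaches it at unit speed when $\alpha_2>1+\delta$. The initial distance is at most $4K$, so $\bar y$ ends within $\delta$ of $y+V(y)$. While $\alpha_2\le0$, the vector $\bar y$ is frozen, and $y$ comes within $\delta$ of it in the same way. Hence the values of $y$ at the starts of consecutive revolutions satisfy
\begin{equation}\label{onestep}
\|y^{j+1}-y^j-V(y^j)\|\le2\delta .
\end{equation}
Each revolution lasts at least one time unit, so the errors are summable, with sum $O(\delta_0)$.

For (b), start from $\alpha=(6K,0)$ and let $y=\bar y$ be a configuration with an infinite run. For small $\delta_0$, induction on \eqref{onestep} keeps $y^j$ within $O(\delta_0)$ of that run. The radius stays within $O(\delta_0)$ of $6K$, and $\|y-\bar y\|\le K+O(\delta_0)$. Also $\psi(y)\ge\frac12-O(\delta_0)$ whenever $\alpha_2\ge0$. Thus $E\le-\frac18$ throughout, and $\phi$ is constant.

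For (a), suppose that the nondecreasing function $\phi$ is bounded. Since $E(Y(\theta))$ is Lipschitz, $\limsup E\le0$. Eventually the radius exceeds $4K$, $\|y-\bar y\|<3K$, and $\psi(y)\ge\frac16$ whenever $\alpha_2\ge2$. The clock then revolves forever, and each late $y^j$ satisfies $\psi_{\chi^j}(y^j)\ge\frac16$ for a nonhalting pattern $\chi^j$. In particular, $V(y^j)=V_{\chi^j}$.

Choose $j_0$ so large that the remaining errors in \eqref{onestep} sum to less than $\frac16$. Let $\mathbf n^{j_0}$ be an integer vector nearest to $y^{j_0}$, and set $\mathbf n^{j+1}=\mathbf n^j+V_{\chi^j}$. Then $\|\mathbf n^j-y^j\|<\frac23$ for all $j\ge j_0$. Together with $\psi_{\chi^j}(y^j)\ge\frac16$, this forces $\mathbf n^j$ to be a configuration with pattern $\chi^j$. We have found an infinite run, which contradicts mortality.
\end{proof}

\section{Construction of the stochastic shortest path problem}

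From now on, $\lambda\in(0,1]$ is a fixed rational number. The constants that appear below are chosen in Section~\ref{secconstants}.

\subsection{Registers}
A \emph{register} $x$ is a pair of states $x^+,x^-$ of equal weight. Its value at a vector $J$ is $x(J)=J(x^+)-J(x^-)$, which we often write simply as $x$.

Call a function \emph{piecewise affine} if it is built from rational affine functions by finitely many rational linear combinations, minima and maxima. Such a function can be written effectively as $\Phi^{(+)}-\Phi^{(-)}$, with both terms minima of finitely many affine functions. This follows by induction from the identity
$$
\min\{A_1-B_1,A_2-B_2\}=\min\{A_1+B_2,A_2+B_1\}-(B_1+B_2).
$$
There is one affine function that agrees with $\Phi$ near $J+(\delta,\delta^2,\dots,\delta^n)$ for all small $\delta>0$. Denote it by $\Phi_J$, and put
$$
\cD\Phi=\Phi_J(W)=\Phi(J)+\lambda\nabla\Phi_J\cdot(F-J).
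$$
So the affine piece is selected at $J$ and evaluated at $W$.

\begin{Lemma}\label{lmregister}
Let $\Phi=\Phi^{(+)}-\Phi^{(-)}$ depend only on the components in $S'\subset S$. Suppose that all coefficients of the affine functions in $\Phi^{(\pm)}$, including the constant terms, are at most $p_0=1/(8|S'|)$ in absolute value. Then a register $x$ can be given actions such that the algorithm always has $x(F)=\cD\Phi$. These actions have costs in $[0,1]$, lead only to $S'$, and terminate with probability at least $\frac34$.
\end{Lemma}

\begin{proof}
For each affine function $A(J)=A_0+\sum_{j\in S'}A_jJ(j)$ in $\Phi^{(\pm)}$, give $x^\pm$ an action with cost $p_0+A_0$ and transition probabilities $p_0+A_j$. Its lookahead is $A(J)+p_0(1+\sum_{j\in S'}J(j))$. List the actions in increasing lexicographic order of their gradients. The first greedy action then corresponds to $\Phi^{(\pm)}_J$. By Proposition~\ref{propF}(a),
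$$
F(x^\pm)=\Phi_J^{(\pm)}(W)+p_0\Bigl(1+\sum_{j\in S'}W(j)\Bigr).
$$
Subtracting the two identities proves the claim.
\end{proof}

We say that such a register \emph{realizes} $\Phi$. For a given $S'$, every sufficiently small rational multiple of a piecewise affine function can be realized.

\subsection{The oscillator}
Put
$$
a=\frac\lambda{40},\qquad \eta=\frac a4,\qquad \kappa=\frac2{2-\lambda},\qquad \vartheta=\frac{\kappa}{1+4a}.
$$
Then $1+8a\le\vartheta\le2$. For integers $3\le l<m$, define
$$
c_j=\vartheta^{\,j-l},\qquad h_0=\frac{2(1+4a)c_1}{\lambda},\qquad B=(1-\lambda)h_0 .
$$
The oscillator has states $h,r,f_0$, and $m$ \emph{stages}. Stage $j$ consists of two states $f_j,s_j$ with identical action lists. Stage $l$ is the \emph{gate}, and it is controlled by a register $o$. The actions are as follows, and all unassigned probability goes to termination.

\begin{center}
\renewcommand{\arraystretch}{1.15}
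\begin{tabular}{llll}
state & action & cost & next state (probability)\\ \hline
$h$ & pass & $0$ & $f_m$ ($p_h$)\\
$r$ & pass & $0$ & $h$ ($1$)\\
 & stop & $h_0$ & \\
$f_0$ & pass & $0$ & $h$ ($1$)\\
 & pay & $\lambda h_0/2$ & $r$ ($1$)\\
stage $j\ne l$ & pass & $0$ & $f_{j-1}$ ($1$)\\
 & loop & $c_j+B/2$ & $s_j$ ($\frac12$)\\
 & stop & $(1+a)c_j+B$ & \\
stage $l$ & pass & $0$ & $f_{l-1}$ ($1$)\\
 & loop & $1+B/2$ & $s_l$ ($\frac12$), $o^-$ ($\eta$)\\
 & stop & $1-b+B$ & $o^+$ ($\eta$)
\end{tabular}
\end{center}

The states $f_0,\dots,f_m$ have a large weight $R$, the states $s_j$ have a small weight $d_s$, the state $h$ has a small weight $d_h$, and $r$ has weight $1$.

A hat denotes subtraction of $B$, as in $\hJ=J-B$. Put $\sigma_j=\hJ(s_j)/c_j$. After subtracting $B$, the three lookaheads at a stage $j\ne l$ are
\begin{equation}\label{lookaheads}
\hJ(f_{j-1}),\qquad c_j(1+\sigma_j/2),\qquad (1+a)c_j .
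\end{equation}
At the gate, the last two are $1+\sigma_l/2+\eta J(o^-)$ and $1-b+\eta J(o^+)$. Set
$$
o^*=(b+\sigma_l/2)/\eta .
$$
The gate is \emph{open} if $o>o^*$ and \emph{closed} if $o<o^*$. A closed gate does not loop, and an open gate does not stop.

The two states of a stage have the same target. If stage $j$ passes, it is $\hF(f_j)=\hW(f_{j-1})$. If stage $j$ loops, Proposition~\ref{propF}(a) gives
\begin{equation}\label{looptarget}
\hF(f_j)=(1+4a)c_{j+1}\bigl(1+(1-\lambda)\sigma_j/2\bigr),
\end{equation}
with an additional term $\kappa\eta W(o^-)$ at the gate. The factor $\kappa>1$ in $(1+4a)c_{j+1}=\kappa c_j$ is the source of amplification.

\subsection{The remaining states}
Add a state $v^0$ with one action, which costs $1$ and terminates. Add a register $v$ whose two states each have one cost-free action, leading to $v^0$ with probability $\frac12$ and terminating otherwise. Then $v(F)=0$. The number $|v|$ will be our unit.

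Finally, add registers $w$ and $o$, and one register for each coordinate of $Y$. Let $S'$ consist of $h$, $f_{l-2}$, $s_{l-1}$ and the states of all registers. Its size depends only on $k$. The states of $w$ have weight $d_w$, and the other states of this subsection have weight $1$. Define
$$
\begin{gathered}
G=\min\bigl\{\hJ(f_{l-2})-(1+2a)c_{l-1},\ 2b-|\hJ(s_{l-1})|\bigr\},\qquad z=\hJ(s_{l-1})-w,\\
\bar z=\max\bigl\{-(G+b/2)^+,\ \min\{z,(G+b/2)^+\}\bigr\}.
\end{gathered}
$$
For a piecewise affine function $L$, put
$$
\langle L\rangle=(\tilde L+\bar z)^+-(\tilde L-\bar z)^+,\qquad \tilde L=\iota\min\{G,L\}.
$$
We will see that $z$ becomes negligible whenever $G$ is positive, although $\cD z$ does not. This makes $\cD\langle L\rangle$ behave like an indicator of $L>0$.

For a test $L$, let $L^\sharp$ be obtained from its formula by replacing each coordinate of $Y$ by its register and multiplying each constant term by $|v|$. The registers realize the following functions.
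\begin{itemize}
\item The register $w$ realizes $\epsilon(z^+-\lambda/4)$.
\item The register $o$ realizes $\epsilon\langle L_o\rangle$, where $L_o=\min\{h_0+\Delta-J(h),\ |v|-\phi\}$.
\item The register of a coordinate of $Y$ with right-hand side $\sum\pm\mathbf 1[L>0]$ in \eqref{machine} realizes $\epsilon'\sum\pm\langle L^\sharp\rangle$.
\end{itemize}

\subsection{Choice of the constants}\label{secconstants}
All constants are positive rationals, chosen in the following order.
\begin{enumerate}
\item Choose $\epsilon\le\lambda/50$ so that the functions for $w$ and $o$ can be realized for all values of $b,B,h_0,\Delta,\iota$ in $[0,1]$. Their formulas do not involve $M$, and $c_{l-1}=1/\vartheta$. Put $b=\eta\epsilon\lambda/4$ and $\zeta=b/8$.
\item Choose $\Lambda\ge40+\log(8/(\epsilon\lambda))$, and then $H\ge8\Lambda/b$ with $5He^{-3H}<\epsilon\lambda/16$.
\item Choose $l$ so that $10h_0H\le b$. Then choose $m$ so that $p_h=h_0H/c_m$ satisfies $2p_h\le\zeta c_1$.
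\item Choose $d_h\le\lambda/16$ so that $5h_0H\Lambda d_h<\zeta c_1$. Put $\Delta=15h_0Hd_h$ and $d_s=1/(48H\Lambda)$.
\item Choose $R\ge1$ as in Lemma~\ref{lmcycle}, and then $d_w$ with $(d_w\epsilon\lambda/8-4)b>144R$.
\item Choose $\iota\le1$ so that every gradient of each $\tilde L$ in use, including $\tilde G=\iota G$, has $\ell^1$-norm at most $\frac1{32}$. Choose $\epsilon'$ so that the remaining functions can be realized.
\end{enumerate}
Only the last step depends on $M$, and it is effective. Thus $n$ and $q$ depend only on $\lambda$ and $k$. We will use the inequalities $B\le b\le a/4$, $3b\le\epsilon\lambda/8$ and $\zeta c_1\le\lambda h_0/16$ without comment.

Every action either terminates with positive probability or moves down the chain of stages toward $f_0$, $r$ and $h$. Hence Assumption~\ref{assumption} holds. Costs are nonnegative, so passing everywhere is optimal on the oscillator, and $J^*=0$ there.

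Let $\bar J$ equal $\frac12$ at $h$ and $r$, $1$ at $f_0$, $5c_j$ on the stages $j\ge l$, and $3$ elsewhere. Inspection of the actions shows that $T_\mu\bar J\le\bar J$ for every $\mu$. By Proposition~\ref{propF}(c), every $F^\mu_\lambda$ preserves the box
$$
Q=[0,\bar J].
$$

\section{Convergence analysis}

Let $J^0\in Q$ be the following rational vector. It equals $B$ at all $f_j$ and $s_j$, $h_0$ at $r$, and $h_0+\Delta/2$ at $h$. It has $w=o=0$ and $v=\nu_0$, and the registers of $Y$ hold $\nu_0Y^0$. Here $Y^0$ comes from Lemma~\ref{lmmachine}(b), and $\nu_0>0$ is small enough for $J^0$ to lie in $Q$.

We treat two settings together.
\begin{enumerate}
\item[(A)] $N$ and $J_N$ are arbitrary, and we work on the almost sure event of Lemma~\ref{lmnoise}(a). Statements hold for all sufficiently large $\tau$, and $o(1)$ refers to $\tau\to\infty$.
\item[(B)] $M$ is not mortal, $J_N=J^0$, $N$ is large, and we work on the event of Lemma~\ref{lmnoise}(b). Statements hold for all $\tau\ge\tau_N$, and $o(1)$ refers to $N\to\infty$.
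\end{enumerate}
In both settings \eqref{path} holds. By Lemma~\ref{lmcompare}(b), the vectors $J$, $F$ and $W$ are within $o(1)$ of $Q$. In particular, $|F-J|\le4$ on $S'$. Constants denoted by $C$ may depend on $M$.

We begin with the behavior of the functions $\langle L\rangle$.

\begin{Lemma}\label{lmrelay}
Let $\rho=\cD\langle G\rangle$. Then $\rho\ge\lambda$ if $G>Ce^{-3\tau}$, and $\rho=0$ if $G<-Ce^{-3\tau}$. For every function $L$ in use,
$$
0\le\cD\langle L\rangle\le\min\{4\rho,18\},\qquad
\cD\langle L\rangle=
\begin{cases}
\rho&\text{if }L(J)>Ce^{-3\tau},\\
0&\text{if }L(J)<-Ce^{-3\tau}.
\end{cases}
$$
\end{Lemma}

\begin{proof}
We have $|z|\le9$ and $|\cD z|\le9$, so $|w(F)|\le10\epsilon$. Hence $|w(J)|$ and $|w(W)|$ are at most $11\epsilon$.

Suppose that $G\ge-b$. Then $|\hJ(s_{l-1})|\le3b$ and $\hJ(f_{l-2})>(1+a)c_{l-1}$, so stage $l-1$ loops. By \eqref{looptarget}, $(F-J)(s_{l-1})\ge1+4a-6b\ge1$. Therefore
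\begin{equation}\label{power}
\cD z=\hW(s_{l-1})-w(W)\ge\lambda-3b-11\epsilon\ge\lambda/2 .
\end{equation}
If $z>0$, then $w<3b$ and $w(F)\ge\epsilon\lambda/4$. If $z<0$, then $w>-3b$ and $w(F)=-\epsilon\lambda/4$. Thus, while $G\ge-b$, the number $|z(X)|$ decreases at speed at least $d_w\epsilon\lambda/8-4$ whenever it exceeds $3e^{-3\tau}$.

The speed of $G(X)$ is at most $4R$. If $G\ge-b/2$ at time $\tau$, then $G\ge-b$ throughout the preceding interval of length $b/(16R)$. In setting (B) this interval lies after $\tau_N$, because $G(J^0)<-b$. The choice of $d_w$ now gives
\begin{equation}\label{null}
G\ge-b/2\quad\Longrightarrow\quad |z|\le Ce^{-3\tau}.
\end{equation}

If $G<-b/2$, then $\bar z$ vanishes near $J$. If $-b/2\le G\le-b/4$, then $\tilde L<-|\bar z|$ by \eqref{null}. In both cases every $\langle L\rangle$ vanishes near $J$, and the lemma holds.

If $G>-b/4$, then $\bar z=z$ near $J$, and the selected piece of $\langle L\rangle$ is $0$, $2z$ or $z\pm\tilde L_J$. The last possibility requires $|\tilde L(J)|\le|z|$, in which case
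$$
|\cD\tilde L|\le|z|+\lambda/8\le\tfrac12\cD z .
$$
So $\cD\langle L\rangle$ is either zero or in $[\frac12\cD z,2\cD z]$. If the selected piece of $\langle G\rangle$ is zero, so is that of $\langle L\rangle$, since $\tilde L\le\iota G$. This proves the two-sided bound.

If $\iota L>|z|$, then $\langle L\rangle=\langle G\rangle$ near $J$. If $\iota L<-|z|$, then $\langle L\rangle=0$ near $J$. If $\iota G>|z|$, then $\rho=2\cD z$. The remaining assertions follow from \eqref{power} and \eqref{null}.
\end{proof}

Next we show that the registers run the system \eqref{machine}. Let $\tau^0$ be a time from which the preceding estimates hold, with $\tau^0=\tau_N$ in setting (B). Since $v(F)=0$, the derivative of $e^{\tau-\tau^0}v(X)$ is $O(e^{-2\tau-\tau^0})$. Hence the limit
$$
\nu=\lim_{\tau\to\infty}e^{\tau-\tau^0}|v(X)|
$$
exists. In setting (A), it is almost surely positive by Lemma~\ref{lmunit}. In setting (B), $\nu=\nu_0+o(1)$. Put
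$$
\theta(\tau)=\frac{\epsilon'}{\nu}\int_{\tau^0}^\tau e^{s-\tau^0}\rho(s)\,ds .
$$

\begin{Lemma}\label{lmsimulation}
Let $\mathbf x$ be the vector of registers of $Y$. There is a $\delta_0$-solution $Y$ with
\begin{equation}\label{simulation}
\bigl(\mathbf x(J),|v|\bigr)=\nu e^{-(\tau-\tau^0)}\bigl(Y(\theta(\tau)),1\bigr)+O(e^{-3\tau}).
\end{equation}
In setting (B), $\delta_0=o(1)$ and $Y(0)=Y^0+o(1)$.
\end{Lemma}

\begin{proof}
For each of these registers $x$, Lemma~\ref{lmregister} and \eqref{path} give
$$
\bigl(e^{\tau-\tau^0}x(X)\bigr)'=\epsilon'e^{\tau-\tau^0}\sum\pm\cD\langle L^\sharp\rangle+E_x(\tau),\qquad E_x(\tau)=O(e^{-2\tau-\tau^0}).
$$
Define the corresponding coordinate of $Y$ as $\nu^{-1}\bigl(e^{\tau-\tau^0}x(X)+\int_\tau^\infty E_x\bigr)$. Then \eqref{simulation} holds. By Lemma~\ref{lmrelay}, the speed of $Y$ is at most a constant times $\theta'$. So $Y$ is a Lipschitz function of $\theta$, and its derivative has the components $\sum\pm\cD\langle L^\sharp\rangle/\rho$. Each ratio lies in $[0,4]$.

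The function $L^\sharp$ is Lipschitz and positively homogeneous in $(\mathbf x,|v|)$, so
$$
L^\sharp(J)=\nu e^{-(\tau-\tau^0)}L(Y)+O(e^{-3\tau}).
$$
By Lemma~\ref{lmrelay}, the ratio therefore equals $\mathbf 1[L(Y)>0]$ unless
$$
|L(Y)|\le C\nu^{-1}e^{-3\tau^0}e^{-2(\tau-\tau^0)}.
$$
Since $1+\theta\le C(1+\nu^{-1})e^{\tau-\tau^0}$, the right-hand side is at most $\delta_0(1+\theta)^{-2}$, where $\delta_0=C\nu^{-1}(1+\nu^{-1})^2e^{-3\tau^0}$. The assertions about setting (B) follow.
\end{proof}

We now turn to the oscillator. The first lemma shows that a closed gate blocks amplification, whatever the other stages do.

\begin{Lemma}\label{lmclosed}
Suppose that $J$ is within $o(1)$ of $Q$ and that the gate is closed. Then $\hF(f_l)\le1+6a$ for every greedy policy.
\end{Lemma}

\begin{proof}
We prove $\hF(f_j)\le1+6a$ for $0\le j\le l$ by induction. The bound holds at $f_0$ because $\bar J(f_0)=1$. If stage $j\le l$ stops, then $\hF(f_j)\le1+a$. If it passes, comparison with the stop action gives $\hJ(f_{j-1})\le1+a$, and the bound is inherited from stage $j-1$. If it loops, then $j<l$ and $\sigma_j/2\le a$ by \eqref{lookaheads}. In that case \eqref{looptarget} gives $\hF(f_j)\le(1+4a)(1+a)\le1+6a$.
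\end{proof}

An \emph{ideal path} is an absolutely continuous path $J$ in $Q$ such that, almost everywhere,
$$
J'\in\operatorname{conv}\{D(F_\lambda^\mu J-J):\mu\text{ is greedy at }J\},
$$
and such that $o'+o$ lies in $[0,1]$ and satisfies
\begin{equation}\label{ideal}
\begin{aligned}
o'+o&\ge\epsilon\lambda&&\text{if }G>0\text{ and }J(h)<h_0+\Delta,\\
o'+o&=0&&\text{if }G<0\text{ or }J(h)>h_0+\Delta .
\end{aligned}
\end{equation}
The oscillator is \emph{at rest} if $|\hJ(f_j)|\le2\zeta c_1$ for $0\le j\le m$. Let $\mathcal K$ be the set of vectors at rest that also satisfy
$$
|\sigma_j|\le\frac{3b}4\quad\forall j,\qquad
\frac\Delta4\le J(h)-h_0\le\frac{3\Delta}4,\qquad
|J(r)-h_0|\le\frac{\lambda h_0}8,\qquad
|o|\le\frac{\epsilon\lambda}{16}.
$$
The vector $J^0$ lies in the interior of $\mathcal K$.

\begin{Lemma}\label{lmcycle}
If $R$ is large enough, independently of $M$ and $d_w$, then every ideal path starting in $\mathcal K$ lies in the interior of $\mathcal K$ at some time in $[3H,12H\Lambda]$. Before that time, $J(h)$ takes both values $h_0$ and $h_0+\Delta$.
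\end{Lemma}

\begin{proof}
Bounds on $F$ below are meant for every greedy policy. We argue up to the first time at which one of the inequalities
\begin{equation}\label{bootstrap}
|\sigma_j|<b\quad\forall j,\qquad |J(h)-h_0|<\zeta c_1
\end{equation}
fails. Step 6 shows that none fails during the cycle.

Under \eqref{bootstrap}, $\hW(h)\ge-\zeta c_1$, so $\hF(r)$ and $\hJ(r)$ are also at least $-\zeta c_1$. Moreover,
$$
-2h_0d_h\le J(h)'\le5h_0Hd_h,\qquad \frac{\epsilon\lambda}8<o^*<\frac{3\epsilon\lambda}8,\qquad |(o^*)'|\le\frac{5d_s}{2\eta}<\frac{\epsilon\lambda}{16}.
$$
By \eqref{lookaheads}, stage $j$ passes if $\hJ(f_{j-1})<(1-b)c_j$. It loops if $\hJ(f_{j-1})>(1+a)c_j$, provided that the gate is open when $j=l$. In that case \eqref{looptarget} gives $\hF(f_j)\ge(1+3a)c_{j+1}$.

Each $J(f_j)$ relaxes toward its target at rate $R$. Induction along the stages gives a constant $C_1$, independent of $R$, with the following property. Each conclusion below takes effect within time $\delta_R=C_1/R$, and it then persists as long as its hypothesis does.
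\begin{enumerate}
\item[(i)] If $\hF(f_0)\ge(1+3a)c_1$, then $\hJ(f_j)>(1+2a)c_{j+1}$ for $j<l$, the stages below the gate loop, and $G>0$. If the gate is also open, the same inequality holds for all $j\le m$, all stages loop, and $F(h)\ge h_0H$. We then call the oscillator \emph{on}.
\item[(ii)] If the gate is closed, then $\hJ(f_j)\le1+7a$ for $j\ge l$, by Lemma~\ref{lmclosed}. The stages above the gate pass, and $F(h)\le2p_h\le\zeta c_1$. Consequently $J(h)'\le-h_0d_h/2$.
\item[(iii)] If the gate is closed and $f_0$ passes, then $|\hF(f_0)|\le\zeta c_1$. All stages pass, $|\hJ(f_j)|$ and $|\hF(f_j)|$ are less than $2\zeta c_1$, and $G<0$.
\end{enumerate}
If the oscillator is already at rest, then (ii) and the nonstrict form of (iii) hold without delay. Put
$$
A=J(r)+\lambda h_0/2-J(h).
$$
The state $f_0$ passes if $A>0$ and pays if $A<0$.

\emph{Step 1: decay.} Initially $A>0$ and the gate is closed. While $J(h)>h_0$, the state $r$ stops and $J(r)$ approaches $h_0$. The oscillator stays at rest and $o$ decays. By (ii), $J(h)$ reaches $h_0$ at a time $t_0\le23H$.

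\emph{Step 2: $f_0$ begins to pay.} After $t_0$, and while the gate is closed, we have $J(h)<h_0$. So $r$ passes and $\hF(r)\le\zeta c_1$. Since $\hJ(r)=A+\lambda h_0/2+J(h)-h_0$,
$$
A'\le-A-\lambda h_0/2+2\zeta c_1+2h_0d_h\le-A-\lambda h_0/4 .
$$
We have $A(t_0)\le5\lambda h_0/8$, so $A$ crosses zero at a time $t_1\le t_0+2$. The oscillator is at rest until $t_1$. Afterward, $f_0$ pays and
$$
\hF(f_0)=\lambda h_0/2+\hW(r)\ge(1+3a)c_1 .
$$

\emph{Step 3: the gate opens.} By (i) and \eqref{ideal}, $o'\ge\epsilon\lambda-o$ from time $t_1+\delta_R$. Also $|o(t_1)|\le\epsilon\lambda/16$ and $|o'|\le2$. For large $R$, $o$ therefore meets $o^*$ at a time $t_2$ with $\epsilon\lambda/32\le t_2-t_1\le1$. It crosses $o^*$ strictly, and the gate stays open while $G>0$ and $J(h)<h_0+\Delta$.

By Step 2, $A(t_2)$ is at most a negative constant independent of $R$, and $A'$ is bounded independently of $R$. For large $R$, $f_0$ keeps paying until $t_2+\delta_R$, when the oscillator is on.

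\emph{Step 4: recharge.} The oscillator stays on as long as the gate is open. Indeed, even if $f_0$ passes, its target satisfies $\hF(f_0)\ge\lambda h_0H-\zeta c_1\ge(1+3a)c_1$. During this period $J(h)'\ge h_0Hd_h/2$.

At time $t_2+\delta_R$ we have $J(h)\ge h_0-8h_0d_h$. Hence $J(h)$ reaches $h_0+\Delta$ at a time $t_3$ with $3\le t_3-t_2\le35$, and $\epsilon\lambda/2\le o(t_3)\le1$. While the oscillator is on, $F(r)\ge h_0$ under either action. Thus $J(r)\ge h_0-\lambda h_0/4$ at time $t_3$. This inequality persists while $J(h)>h_0$, and it implies $A>0$.

\emph{Step 5: the gate closes.} After $t_3$ we have $o'=-o$. So $o$ crosses $o^*$ strictly at a time $t_4$ with
$$
\log(4/3)\le t_4-t_3\le\log(8/(\epsilon\lambda)).
$$
By then $J(h)$ exceeds $h_0+\Delta$ by at least $\frac12h_0Hd_h\log(4/3)$. It remains above $h_0+\Delta$ for more than $\delta_R$ further time units. By (iii), the oscillator is at rest at time $t_4+\delta_R\le t_0+\Lambda$.

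From then on $G<0$, the register $o$ keeps decaying, and $J(h)$ decreases. It reaches $h_0+\Delta/2$ at a time $t_5$ with $t_4+3H\le t_5\le12H\Lambda$. Throughout the cycle $0\le J(r)\le5h_0H$. The choice of $H$ gives $|J(r)-h_0|<\lambda h_0/8$ and $|o|<\epsilon\lambda/16$ at time $t_5$.

\emph{Step 6: the slow states.} The preceding steps give $|J(h)-h_0|\le5h_0H\Lambda d_h<\zeta c_1$.

Outside $[t_1,t_4+\delta_R]$, we have $|\hF(s_j)|/c_j\le b/4$. On $[t_1+\delta_R,t_4]$, this ratio is at most $5$, by \eqref{looptarget} for $j<l$ and by the definition of $Q$ for $j\ge l$. On the two remaining intervals, of length $\delta_R$ each, it is at most $5/c_1$. For large $R$, the integral of the bound over $[0,t_5]$ is at most
$$
t_5b/4+5\Lambda+1\le t_5b/2 .
$$
Since $d_st_5\le\frac14$, we obtain $|\sigma_j|\le3b/4+b/8<b$ throughout, and
$$
|\sigma_j(t_5)|\le e^{-d_st_5}\,\frac{3b}4+d_st_5\,\frac b2<\frac{3b}4 .
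$$
Thus \eqref{bootstrap} does not fail, and the path is in the interior of $\mathcal K$ at time $t_5$. The states outside the oscillator entered only through \eqref{ideal} and the bounds defining $Q$. Hence $R$ does not depend on $M$ or $d_w$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{main2}]
(a) Let $M$ be mortal, and work in setting (A). We first show that $o\to0$. If $\theta(\infty)<\infty$, then $\rho$ is integrable, and so is $o(F)=\epsilon\cD\langle L_o\rangle$. If $\theta(\infty)=\infty$, then the coordinate $\phi$ of $Y$ tends to infinity by Lemma~\ref{lmmachine}(a). In this case \eqref{simulation} gives $L_o<-Ce^{-3\tau}$ eventually, so $o(F)=0$ eventually. In either case $o\to0$, because $o(X)'=o(F)-o(X)+O(e^{-3\tau})$.

We have $\sigma_l\ge-B-o(1)\ge-b-o(1)$, so $\liminf o^*>0$ and the gate is eventually closed. Lemmas~\ref{lmclosed} and~\ref{lmcompare}(a) give $\limsup\hJ(f_l)\le1+6a$. The loop and stop lookaheads above the gate are at least $1+8a-b/2-o(1)$ in the normalization of \eqref{lookaheads}. By induction, each stage above the gate eventually passes and inherits the bound $1+6a+o(1)$. Therefore $\limsup F(h)\le2p_h\le\zeta c_1$.

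The number $\zeta c_1$ is smaller than every positive cost in the oscillator. A second induction, along $r,f_0,f_1,\dots,f_m$, shows that all these states eventually pass and have upper limits at most $\zeta c_1$. From then on the oscillator is a closed set of states under a fixed cost-free policy. Proposition~\ref{propF}(b) and Lemma~\ref{lmcompare} show that $J\to0=J^*$ on it. Clearly $J\to J^*$ at $v^0$ and $v^\pm$ as well.

At the other states, every action terminates with probability at least $\frac34$. Let $e_J$ and $e_F$ be the upper limits of $\|J-J^*\|$ and $\|F-J^*\|$. The identity
$$
F-J^*=(TJ-TJ^*)+\lambda P_{\mu_t}(F-J)
$$
gives $e_F\le\frac14e_J+\frac14(e_F+e_J)$, and Lemma~\ref{lmcompare}(a) gives $e_J\le e_F$. Hence $e_J=0$.

(b) Let $M$ not be mortal. Work in setting (B), whose event has probability tending to one. By Lemmas~\ref{lmsimulation} and~\ref{lmmachine}(b), the coordinate $\phi$ of $Y$ is constant and equal to $o(1)$. Thus the registers satisfy
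\begin{equation}\label{alive}
|v|-\phi\ge\tfrac12\nu_0e^{-(\tau-\tau_N)}>Ce^{-3\tau}\qquad\text{for all }\tau\ge\tau_N .
\end{equation}

We claim that the following holds for all large $N$. Whenever $X(\tau)\in\mathcal K$, the path returns to $\mathcal K$ at a time in $[\tau+3H,\tau+12H\Lambda]$, and in between $X(h)$ takes a value below $h_0+\Delta/8$ and a value above $h_0+7\Delta/8$.

Suppose not, and take violating segments with $N\to\infty$. They are uniformly Lipschitz, so after a shift of time a subsequence converges uniformly to a path in $Q$ starting in $\mathcal K$. Near any time, the policies used by the approximating segments are eventually greedy at the limiting vector. By the standard convergence theorem \cite[Section 1.4]{AC}, the limit satisfies the differential inclusion for an ideal path. It also satisfies $0\le o'+o\le18\epsilon\le1$ and \eqref{ideal}, by Lemma~\ref{lmrelay} and \eqref{alive}. Lemma~\ref{lmcycle} now contradicts the choice of the segments.

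Since $J^0$ is interior to $\mathcal K$, the claim can be applied repeatedly from time $\tau_N$. Hence $\limsup J_t(h)-\liminf J_t(h)\ge3\Delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Theorem~\ref{main2} and Proposition~\ref{propmortal} give $\Pi^0_2$-hardness. It remains to prove membership in $\Pi^0_2$.

For any problem, all greedy policies in a neighborhood of $J^*$ are optimal. There $\|F-J^*\|_\xi\le\beta\|J-J^*\|_\xi$. By Lemmas~\ref{lmnoise}(b) and~\ref{lmcompare}(b), a run started at time $t$ in a smaller neighborhood converges to $J^*$ with probability tending to one as $t\to\infty$, uniformly in the starting vector. By the Markov property, almost sure convergence from $(N,J_N)$ is therefore equivalent to
$$
\forall j\ge1\quad\exists t\ge\max\{j,N\}:\qquad P\bigl(\|J_t-J^*\|<1/j\bigr)>1-1/j .
$$
The vector $J^*$ is rational and computable. For rational $J_N$, the probability is a sum of computable rational numbers over finite simulation histories. So the last inequality holds exactly when some finite partial sum exceeds $1-1/j$. Quantifying over $N$ and rational $J_N$ leaves a $\Pi^0_2$ condition.
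\end{proof}

The hardness result also holds for discounted problems with a cost-free absorbing state, if the discount factor is part of the input. Choose rational $\xi$ and $\beta$ with $P_\mu\xi<\beta\xi$ for all $\mu$. Use the discount factor $\beta$, the costs $g(i,u)/\xi(i)$, and the probabilities $p_{i,j}(u)\xi(j)/(\beta\xi(i))$. Multiplying the $i$th component by $\xi(i)$ recovers the same greedy policies and expected targets. The estimates of the appendix are unchanged, except that the coins in Lemma~\ref{lmunit} have a fixed bias.

\appendix
\section{Auxiliary stochastic-approximation estimates}

The first lemma constructs the path $X$, and the second is a comparison principle for it. Both apply to any problem. The third shows that the unit in our construction does not degenerate.

\begin{Lemma}\label{lmnoise}
\begin{enumerate}
\item[(a)] For every $N$ and $J_N$, almost surely $J_t$ is bounded and there is a path $X$ satisfying \eqref{path} for all large $\tau$.
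\item[(b)] With probability tending to one as $N\to\infty$, uniformly for $J_N$ in a bounded set, there is a path satisfying \eqref{path} for all $\tau\ge\tau_N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The update \eqref{updaterule} has the form
$$
J_{t+1}=J_t+t^{-1}\bigl(|d|^{-1}D(F^{\mu_t}_\lambda J_t-J_t)+\omega_t\bigr).
$$
Termination times have uniformly bounded second moments. Hence $\omega_t$ is a martingale difference with conditional second moment at most $C(1+\|J_t\|^2)$; see \cite[Appendix A]{Ch18}.

By Proposition~\ref{propF}(b), $\|F_\lambda^\mu J\|_\xi\le\beta\|J\|_\xi+C$. Under this bound, the preceding noise condition, and the Robbins--Monro conditions on the stepsizes $\mathbf 1[I_t=i]/t$, the iterates are almost surely bounded \cite[Proposition 4.7]{BT}. Therefore $\sum_tt^{-2/3}\omega_t$ converges almost surely. Summation by parts gives
\begin{equation}\label{tail}
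\Bigl\|\sum_{j\ge t}\frac{\omega_j}j\Bigr\|\le t^{-1/3}\sup_{t'\ge t}\Bigl\|\sum_{j=t}^{t'}j^{-2/3}\omega_j\Bigr\| .
\end{equation}
Put $X(\tau_t)=J_t+\sum_{j\ge t}\omega_j/j$ and interpolate linearly. Then $X'=D(F-J)$ and $\|X-J\|=o(t^{-1/3})$. Since $|d|\ge9$, we have $e^{-3\tau_{t+1}}\ge(et)^{-1/3}$. This proves (a).

For (b), take a $\|\cdot\|_\xi$-ball that contains the initial vectors and is preserved by every $F^\mu_\lambda$. Stop the noise when $J_t$ first lies at distance more than one from the ball. By Doob's inequality, with probability $1-O(N^{-1/6})$ all partial sums of the stopped series $\sum_{t\ge N}t^{-2/3}\omega_t$ have norm at most $N^{-1/12}$. On this event, for large $N$, \eqref{tail} gives \eqref{path} up to the stopping time, with $X$ defined from the stopped noise. Lemma~\ref{lmcompare}(b) then shows that stopping never occurs.
\end{proof}

\begin{Lemma}\label{lmcompare}
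Suppose that $J$ and $F$ are bounded and that \eqref{path} holds on $[\tau^0,\tau^1)$.
\begin{enumerate}
\item[(a)] If $\tau^1=\infty$, then for every $i$,
$$
\liminf F(i)\le\liminf J(i)\le\limsup J(i)\le\limsup F(i).
$$
\item[(b)] Suppose that $\dist_\xi(F,Q')\le\beta\dist_\xi(J,Q')$ on this interval, for a box $Q'$. Then
$$
\dist_\xi(J,Q')\le\dist_\xi(J(\tau^0),Q')+Ce^{-3\tau^0}
$$
there. If $\tau^1=\infty$, then $\dist_\xi(J,Q')\to0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Each component satisfies $X(i)'=d_i(F(i)-X(i))+O(e^{-3\tau})$, and integrating this equation gives (a). For (b), suppose that $\dist_\xi(X,Q')$ exceeds a large multiple of $e^{-3\tau^0}$. Then every component attaining this distance moves toward $Q'$, which gives the inequality. By (a), the upper limit of the distance is at most $\beta$ times itself, so it is zero.
\end{proof}

\begin{Lemma}\label{lmunit}
For every $N$ and $J_N$, the limit of $e^{\tau_t}v(J_t)$ is almost surely nonzero.
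\end{Lemma}

\begin{proof}
The limit exists by the argument preceding Lemma~\ref{lmsimulation}. By conditioning on the first step, we may assume that $N\ge2$. Let
$$
\Pi_t=\prod_{N\le j<t,\ I_j=v^+}(1-1/j).
$$
The series $\sum_j(\mathbf 1[I_j=v^+]-|d|^{-1})/j$ converges almost surely, so $e^{\tau_t}\Pi_t$ has a positive finite limit. It suffices to show that the limit of $v(J_t)/\Pi_t$ is almost surely nonzero.

Condition on all the $I_j$ and on all trajectories started at $v^-$. Then $J_t(v^0)$ and $J_t(v^-)$ are deterministic, and $J_t(v^0)\to1$. An update of $v^+$ at time $j$ has the sampled target $\chi_j((1-\lambda)J_j(v^0)+\lambda)$, where the $\chi_j\in\{0,1\}$ are independent fair coins. Thus $v(J_t)/\Pi_t$ equals a deterministic term plus
$$
\sum_{N\le j<t,\ I_j=v^+}\frac{(1-\lambda)J_j(v^0)+\lambda}{j\,\Pi_{j+1}}\,\chi_j .
$$
Infinitely many of the coefficients are nonzero. By L\'evy's theorem \cite{Le}, an almost surely convergent series of independent random variables has no atoms if the product of the largest atoms of its terms is zero. Here infinitely many of those factors equal $\frac12$. So the limit has no atom at zero.
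\end{proof}

\end{document}
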